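# Optimal excitation of a two-level atom by travelling quantum light

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well $N$ photons can excite a two-level atom from its ground state at a prescribed time, for large $N$, in the standard Markovian model with two counter-propagating channels. Suppose that light enters, without feedback, through a channel that carries a fraction $0<\beta<1$ of the atomic decay. We prove that the least failure probability over *all* quantum states of mean photon number at most $N$ is asymptotic to $\pi^2(1-\beta)/(16\beta N)$. A Fock state with a half-Lorentzian pulse shape attains this limit, and every asymptotically optimal state has the same intensity profile and duration. For $\beta=1$ and a fixed interaction interval, the optimum over all single-mode Fock states is asymptotic to $\pi^2(\pi^2-9)/(384N^2)$. Finally, for a coherent drive controlled by a quantum filter, with ideal detectors, no delay, and $N$ photons on average, the optimal failure probability is of exact order $e^{-\beta N}$.

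## 1 Introduction

The excitation of a two-level atom by a travelling wave packet is a basic step in quantum networks. A single photon with a rising exponential pulse shape excites the atom with certainty if its spatial mode matches the atomic emission [2, 3]. If its channel carries only a fraction $\beta$ of the decay, the probability is at most $\beta$ [4, 6]. For example, $\beta=1/2$ in a symmetric waveguide illuminated from one side. More photons must then be used, and one would like to know how many, in which state, and with which pulse shape.

This question has been studied for particular families of pulses. Baragiola et al. [5] found numerically that the optimal bandwidth of a Gaussian Fock state grows almost linearly with the photon number. Wang, Minář and Scarani [4] treated counter-propagating pulses. Dong, Zhang and Amini [1] derived quantum filters for two counter-propagating photons. Their simulations showed scaling relations between pulse shape and coupling strength, and they called for a rigorous analysis.

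The closest analytical work is by Rag and Gea-Banacloche [6]. They used first-order perturbation theory to express the failure probability of coherent and Fock pulses of a given real shape, and evaluated it for square, Gaussian and exponential pulses. Their best value, for a rising exponential Fock state, is $0.024/N+0.641(1-\beta)/(\beta N)$. Applying the Cauchy–Schwarz inequality to their Eq. (55) suggests the pulse shape used below. That formula, however, gives no bound for squeezed, multimode or time-entangled light.

Optimal field states are known for a single cavity mode [7, 8], and squeezed travelling fields are analyzed in [9]. Fock pulses and time-dependent couplings have been optimized for photon subtraction in [10, 11]. A limit on gate speed, valid for general states of a linearly coupled field, is given in [12]. To our knowledge, the least failure probability over all states of a travelling field has not been determined.

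Let $\varepsilon$ be the probability that the atom is not excited at the prescribed time. Our results are as follows.

- For $0<\beta<1$, no input state does better than $\varepsilon\sim\pi^2(1-\beta)/(16\beta N)$ without feedback (Theorem 1). A half-Lorentzian Fock state attains this value (Theorem 2). The largest asymptotic advantage of quantum over classical light is exactly the factor $1/(1-\beta)$ (Corollary 1).
- For $0<\beta<1$, every asymptotically optimal input in a channel of coupling rate $\kappa_1$ has the same intensity profile, of width $\pi/(4\kappa_1N)$ (Theorem 3). Thus, for large $N$, optimality forces a scaling relation of the kind seen numerically in [1, 5].
- For $\beta=1$, the $1/N$ term of [6] can be removed by shaping the pulse. On a fixed interaction interval, the optimum over single-mode Fock states is $\varepsilon\sim\pi^2(\pi^2-9)/(384N^2)$ (Theorem 4).
- With ideal measurement feedback, coherent light achieves $\varepsilon=O(e^{-\beta N})$ and cannot go below $e^{-\beta N}$ (Theorem 5). For $\beta<1$, a laser controlled by a quantum filter therefore outperforms every open-loop quantum input exponentially.

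Section 2 describes the model. Section 3 treats arbitrary input states, Section 4 treats perfect mode matching, and Section 5 treats feedback. Section 6 gives concluding remarks.

*Notation.* The atomic states are $|g\rangle$ and $|e\rangle$. We write $\sigma=|g\rangle\langle e|$ and $Z=[\sigma^*,\sigma]$. The Lindbladian is $\mathcal DX=\sigma^*X\sigma-\frac12(\sigma^*\sigma X+X\sigma^*\sigma)$, and $\mathcal D^\star$ is its adjoint. Inner products are linear in the second argument.

## 2 Preliminary

### 2.1 The atom in the $(S,L,H)$ formalism

As in [1], the atom is the system $(I_2,L,0)$ with $L=[\sqrt{\kappa_1},\sqrt{\kappa_2}]^T\sigma$. We choose the unit of time so that $\kappa_1+\kappa_2=1$. The atom couples only to the *bright field* $b=\sqrt{\kappa_1}\,b_1+\sqrt{\kappa_2}\,b_2$. With $dB=b(t)\,dt$, the unitary propagator solves
$$dU(t,s)=\big(\sigma\,dB^*(t)-\sigma^*dB(t)-\tfrac12\sigma^*\sigma\,dt\big)U(t,s),\qquad U(s,s)=I.$$

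The atom starts in $|g\rangle$ at time $-T$ and is examined at time $0$. The input may extend beyond $[-T,0]$. For an atomic operator $X$, let $X_t=U(t,-T)^*XU(t,-T)$, and put $\sigma_t=0$ for $t\notin[-T,0]$. Define
$$Q=(|g\rangle\langle g|)_0,\qquad p(t)=\langle\sigma_t^*\sigma_t\rangle,\qquad \varepsilon=\langle Q\rangle=1-p(0).$$

We use the following standard facts [15, 16]. The number of photons plus $\sigma^*\sigma$ is conserved. For vectors $\Psi,\Psi'$ with bounded photon number, and for exponential vectors,
$$\frac{d}{dt}\langle\Psi',X_t\Psi\rangle=\langle\Psi',(\mathcal DX)_t\Psi\rangle+\langle b(t)\Psi',[X,\sigma]_t\Psi\rangle+\langle\Psi',[\sigma^*,X]_t\,b(t)\Psi\rangle \tag{1}$$
for almost every $t\in[-T,0]$. In particular,
$$\frac{d}{dt}\sigma_t\Psi=-\tfrac12\sigma_t\Psi+Z_t\,b(t)\Psi. \tag{2}$$
The output fields $b_j^{\rm out}(t)=U(0,-T)^*b_j(t)U(0,-T)$ commute with $Q$, and
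$$b_j^{\rm out}(t)\Psi=b_j(t)\Psi+\sqrt{\kappa_j}\,\sigma_t\Psi,\qquad b_j(t)X_s\Psi=X_sb_j(t)\Psi\quad(s<t). \tag{3}$$

### 2.2 Continuous-mode input states

For a unit vector $\xi\in L^2(\mathbb R)$, let $B_1^*(\xi)=\int\xi(t)b_1^*(t)\,dt$. The single-mode Fock state with pulse shape $\xi$ in channel 1 is $|N_\xi\rangle=B_1^*(\xi)^N|0\rangle/\sqrt{N!}$. It satisfies $b_1(t)|N_\xi\rangle=\sqrt N\,\xi(t)|(N-1)_\xi\rangle$.

Let $Jf=(\sqrt{\kappa_1}f,\sqrt{\kappa_2}f)$, an isometry from $L^2(\mathbb R)$ into $L^2(\mathbb R;\mathbb C^2)$. Suppose that all input photons lie in a closed subspace $\mathcal K\subset L^2(\mathbb R;\mathbb C^2)$. We call
$$\beta=\|J^*|_{\mathcal K}\|^2$$
the *mode matching* of $\mathcal K$. If $\mathcal K$ consists of all modes of channel 1, then $\beta=\kappa_1$. The general case reduces to this one.

**Lemma 1.** *Consider an input on $\mathcal K$ with mode matching $\beta>0$ and mean photon number at most $N$. The same function $p(t)$ is produced by an input with $\kappa_1=\beta$, mean photon number at most $N$ in channel 1, and vacuum in channel 2.*

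*Proof.* Write $J^*|_{\mathcal K}=\sqrt\beta\,\Lambda$ with $\|\Lambda\|\le1$. Let $\chi$ be the normally ordered characteristic function of the input. That of the bright field is then $f\mapsto\chi(\sqrt\beta\,\Lambda^*f)$.

Apply the second quantization of the isometry $v\mapsto(\Lambda v,(I-\Lambda^*\Lambda)^{1/2}v)$ to the input, and discard the second component. The resulting state has mean photon number at most $N$ and characteristic function $\chi(\Lambda^*f)$. In a channel with $\kappa_1=\beta$, it produces the same state of the bright field. ∎

By conservation of the excitation number, neither $p(t)$ nor the photon flux $\phi(t)=\langle b_1^*(t)b_1(t)\rangle$ depends on coherences between different total photon numbers. We may therefore regard every input as a mixture of vectors with definite photon number.

### 2.3 Output photons in initially empty modes

Let $\Psi$ be an initial unit vector with bounded photon number. Put
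$$S_k(t_1,\dots,t_k)=\sigma_{t_k}\cdots\sigma_{t_1}\Psi\qquad(t_1\le\dots\le t_k),$$
and extend $S_k$ symmetrically.

**Lemma 2.** *Suppose that $\Psi$ has no photon in a closed subspace $\mathcal V\subset L^2(\mathbb R;\mathbb C^2)$. Let $P$ be the projection onto $\mathcal V$, and let $\hat n$ be the number of output photons in $\mathcal V$. With $\mathbf b^{\rm out}=(b_1^{\rm out},b_2^{\rm out})$,*
$$P^{\otimes k}\big[\mathbf b^{\rm out}(t_1)\otimes\cdots\otimes\mathbf b^{\rm out}(t_k)\Psi\big]=(PJ)^{\otimes k}S_k. \tag{4}$$
*Consequently, for $Y=I$ or $Y=Q$,*
$$\Big\langle Y\binom{\hat n}{k}\Big\rangle=\frac1{k!}\,\big\|(PJ)^{\otimes k}\,YS_k\big\|^2. \tag{5}$$
*If the functions in $\mathcal V$ are supported in a set $W$, this quantity is at most $|W\cap[-T,0]|^k/k!$.*

*Proof.* Order the commuting output operators so that later times stand on the left, and expand them using (3). Every input operator $b_j(t_i)$ can then be moved to the right until it acts on $\Psi$. A term containing it is annihilated by $P$ in the variable $t_i$. Only $J^{\otimes k}S_k$ remains, which gives (4). Applying $Y$ and taking squared norms gives (5). The last claim follows from $\|S_k(t_1,\dots,t_k)\|\le1$. ∎

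## 3 Optimal Excitation by Arbitrary Input States

In this section we bound the failure probability for every input state and show that the bound is attained. The argument centres on
$$h(t)=Q\sigma_t\Psi,\qquad q(t)=\|h(t)\|^2.$$
Thus $q(t)$ is the weight of the event that the atom jumps down at time $t$ and is in the ground state at time $0$.

Jumps into the empty channel cost a failure probability of about $(1-\beta)\int q\,dt$. Section 3.1 shows that $q$ is essentially at least $p^2$, whatever the input. Section 3.2 shows that $p'$ is essentially at most $2\sqrt{\beta\phi\,(p-q)}$. These relations combine to give the constant $\pi^2/16$. Sections 3.3 and 3.4 identify the optimal pulses.

### 3.1 The effect of a jump

A classical drive without decay rotates the Bloch sphere, so the transitions $g\to g$ and $e\to e$ have equal probability. The next lemma shows that this remains nearly true over short times for any quantum field, however intense.

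**Lemma 3.** *For $t\in[-T,0]$, define the field operators $A=\langle g|U(0,t)|g\rangle$ and $D=\langle e|U(0,t)|e\rangle$. Then $\|D^*D-A^*A\|\le|t|$. Moreover, for every initial unit vector,*
$$q(t)\ge p(t)\big(p(t)-2\sqrt\varepsilon-|t|\big). \tag{6}$$

*Proof.* Fix two exponential vectors with bright amplitudes $c'$ and $c$. Let $\mathcal T_{t,r}(X)$ be the $2\times2$ matrix obtained by taking the matrix element of $U(r,t)^*XU(r,t)$ between them and dividing by their inner product. By (1), started at time $t$,
$$\partial_r\mathcal T_{t,r}=\mathcal T_{t,r}\mathcal G_r,\qquad \mathcal G_rX=\mathcal DX+\overline{c'(r)}\,[X,\sigma]+c(r)[\sigma^*,X].$$
This is a finite-dimensional linear equation, so also $\partial_t\mathcal T_{t,0}=-\mathcal G_t\mathcal T_{t,0}$. Commutators have zero trace. Hence $\operatorname{Tr}\mathcal G_tX=-\operatorname{Tr}(ZX)$, independently of the field.

Put $Y(t)=U(0,t)^*ZU(0,t)$. Since exponential vectors are total, we obtain the operator identity
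$$\operatorname{Tr}_{\rm atom}Y(t)=-\int_t^0\operatorname{Tr}_{\rm atom}\big(ZY(r)\big)\,dr.$$
The right side has norm at most $2|t|$. By unitarity, the left side equals $(2D^*D-I)+(I-2A^*A)$. This proves the first claim.

Now write $U(t,-T)\Psi=|g\rangle x+|e\rangle y$. Then $p=\|y\|^2$ and $q=\|Ay\|^2$. Splitting an inner product according to the final atomic state gives
$$p=\big\langle U(0,-T)\Psi,\;U(0,t)|e\rangle y\big\rangle\le\|Dy\|+\sqrt\varepsilon.$$
Hence $\|Dy\|^2\ge p^2-2p\sqrt\varepsilon$. Together with $\|Ay\|^2\ge\|Dy\|^2-|t|p$, this gives (6). ∎

### 3.2 The lower bound

**Theorem 1.** *Let the input be any state with mean photon number at most $N$, on a subspace with mode matching $\beta\in(0,1)$. Put $E=\varepsilon/(1-\beta)$. For every $T>0$,*
$$1-\varepsilon\le2\sqrt{\beta NE}, \tag{7}$$
$$\frac\pi4\le\sqrt{\beta NE}+4E^{1/6}. \tag{8}$$
*In particular,*
$$\varepsilon\ge\frac{\pi^2}{16}\,\frac{1-\beta}{\beta N}\,\Big(1-\frac{10}{(\beta N)^{1/6}}\Big). \tag{9}$$

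*Proof.* By Lemma 1, we may take $\kappa_1=\beta$ and vacuum in channel 2. The right sides of (7) and (8) are increasing and jointly concave in $(N,E)$. It therefore suffices to treat a vector $\Psi$ with exactly $N$ photons. Then $\phi(t)=\|b_1(t)\Psi\|^2$ and $\int\phi=N$.

*Step 1: proof of (7).* Let $\Pi_t$ be the projection onto the event that output channel 2 has no photon in $(t,0]$. Put $\tilde q(t)=\|\Pi_th(t)\|^2$. Decomposing according to the last photon in channel 2 and using (3), we find
$$\varepsilon\ge\int_{-T}^0\|\Pi_tb_2^{\rm out}(t)Q\Psi\|^2dt=(1-\beta)\int_{-T}^0\tilde q\,dt.$$

For $t<t'$,
$$\tilde q(t')-\tilde q(t)=\|\Pi_{t'}h(t')\|^2-\|\Pi_{t'}h(t)\|^2+\|(\Pi_{t'}-\Pi_t)h(t)\|^2.$$
The projection $\Pi_{t'}-\Pi_t$ is bounded by the number of output photons of channel 2 in $(t,t']$. The last term is therefore at most $\int_t^{t'}\|\sigma_r\sigma_t\Psi\|^2dr$. This is $o(t'-t)$, by strong continuity and $\sigma^2=0$.

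Thus $\tilde q$ is absolutely continuous, and (2) gives
$$\tilde q'=2\operatorname{Re}\langle\Pi_th,h'\rangle\le2\sqrt{\beta\phi\,\tilde q}.$$
Since $\tilde q(-T)=0$ and $\tilde q(0)=1-\varepsilon$, the Cauchy–Schwarz inequality gives (7). In particular, $E>0$.

*Step 2: the cost of a lost photon.* Let $W=[t_1,0]\subset[-T,0]$. Apply Lemma 2 to the modes of channel 2 supported in $W$. Since $n-\binom n2\le1$ for all integers $n\ge0$,
$$\varepsilon\ge\langle Q\hat n\rangle-\Big\langle\binom{\hat n}2\Big\rangle=(1-\beta)\int_Wq\,dt-(1-\beta)^2\int_W\!\int_t^0\|\sigma_r\sigma_t\Psi\|^2dr\,dt.$$
As $\|\sigma_r\sigma_t\Psi\|^2\le p(t)$, it follows that
$$\int_W\big(q-|t|p\big)\,dt\le E. \tag{10}$$

*Step 3: a speed limit.* Since $Z\sigma=-\sigma$, equation (2) gives
$$p'=-p-2\sqrt\beta\operatorname{Re}\langle\sigma_t\Psi,b_1(t)\Psi\rangle. \tag{11}$$
Insert $(I-Q)+Q$ in the inner product. We have $\|(I-Q)\sigma_t\Psi\|^2=p-q$. By (3), we also have $Qb_1(t)\Psi=b_1^{\rm out}(t)Q\Psi-\sqrt\beta\,h(t)$. With $r(t)=\|b_1^{\rm out}(t)Q\Psi\|$, and using $-p+2\beta q\le1$, we obtain
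$$p'\le2\sqrt{\beta\phi\,(p-q)}+1+2\sqrt{\beta q}\;r,\qquad\int r^2dt\le N\varepsilon. \tag{12}$$
The second inequality holds because $Q\Psi$ contains $N$ output photons.

*Step 4: localization.* To prove (8), we may assume $\sqrt{\beta NE}<\pi/4$ and $4E^{1/6}<\pi/4$. Then $\eta=E^{1/3}<1/25$ and $\sqrt\varepsilon\le\eta$. For $|t|\le\eta$, inequality (6) gives
$$q\ge p(p-3\eta),\qquad q-|t|p\ge p(p-4\eta).$$

Let $t_1$ be the last time at which $p=5\eta$. It exists because $p(-T)=0$ and $p(0)>5\eta$. If $t_1<-\eta$, then (10) on $[-\eta,0]$ would give $5\eta^3\le E$, which is false. So $W=[t_1,0]$ has length at most $\eta$.

On $W$, put $x=p-4\eta\in[\eta,1-4\eta]$. The preceding inequalities and (10) give
$$\int_Wx^2dt\le E,\qquad\int_Wq\,dt\le E+\frac{\eta^2}2\le\eta^2,\qquad p-q\le(x+4\eta)(1-x). \tag{13}$$

*Step 5: integration.* Define
$$F_\eta(x)=\int_0^x\frac{v\,dv}{2\sqrt{(v+4\eta)(1-v)}}.$$
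For $x\le1-4\eta$ we have $F_\eta'(x)\le1/(4\sqrt\eta)$. By (12) and (13), on $W$,
$$\frac{d}{dt}F_\eta(x)\le x\sqrt{\beta\phi}+\frac{1+2\sqrt{\beta q}\;r}{4\sqrt\eta}. \tag{14}$$
The integral over $W$ of the first term on the right is at most $\sqrt{\beta NE}$. That of the second is at most
$$\frac{\eta+2\eta\sqrt{\beta N\varepsilon}}{4\sqrt\eta}\le0.65\sqrt\eta.$$

For the left side, note that $x(t_1)=\eta$, $x(0)\ge1-5\eta$, and $v/\sqrt{v+4\eta}\ge\sqrt v-2\eta/\sqrt v$. Since $F_0(1)=\pi/4$,
$$F_\eta(x(0))-F_\eta(\eta)\ge\frac\pi4-\sqrt{5\eta}-\eta-\pi\eta\ge\frac\pi4-3.1\sqrt\eta.$$
This proves (8).

Finally, (9) is immediate if $E\ge\pi^2/(16\beta N)$. Otherwise, substituting this upper bound for $E$ in the last term of (8) gives $\sqrt{\beta NE}\ge\frac\pi4\big(1-5(\beta N)^{-1/6}\big)$, and (9) follows. ∎

**Remark 1.** Inequality (9) has the sharp constant, while (7) is the useful bound at moderate $N$. For $\beta=1/2$, it shows that $\varepsilon\le10^{-3}$ requires more than $249$ photons on average, in any quantum state.

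**Remark 2.** Consider two counter-propagating pulses with shapes $\xi_1,\xi_2$, in any joint state. Here $\mathcal K=\operatorname{span}\{(\xi_1,0),(0,\xi_2)\}$, and
$$\beta=\tfrac12\Big(1+\sqrt{(\kappa_1-\kappa_2)^2+4\kappa_1\kappa_2|\langle\xi_1,\xi_2\rangle|^2}\Big).$$
Theorem 1 thus applies whenever $\kappa_1\kappa_2>0$ and the shapes are not proportional.

For identical shapes, equal couplings, and $n$ photons in each channel, the bright field is empty with probability $\binom{2n}n4^{-n}$. This is then a lower bound for $\varepsilon$. The case $n=1$ appears in [4]. It shows that the excitation probability $0.71$ reported in [1] for simultaneous Gaussian pulses cannot hold for identical, equally coupled photons.

### 3.3 Half-Lorentzian pulse shape

For $\ell>0$, define
$$\xi_\ell(t)=\sqrt{\frac4{\pi\ell}}\;\frac{\mathbf 1_{t\le0}}{1+t^2/\ell^2}.$$
For $s_1,s_2\le0$, put $u_i=\pi/2+\arctan s_i$ and
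$$K(s_1,s_2)=\sin u_1\,\sin u_2\,\sin|u_2-u_1|.$$
Let $P_0$ be the projection in $L^2(-\infty,0)$ onto the orthogonal complement of $(1+s^2)^{-1}$. Appendix A shows that
$$\|(P_0\otimes P_0)K\|^2=\frac{\pi^2-9}{12}. \tag{15}$$

**Theorem 2.** *Fix $T>0$ and $\kappa_1=\beta\in(0,1]$. There are widths $\ell=\frac{\pi}{4\beta N}\big(1+O(N^{-1}\log N)\big)$ such that the input $|N_{\xi_\ell}\rangle$ gives, as $N\to\infty$,*
$$\varepsilon\sim\frac{\pi^2}{16}\,\frac{1-\beta}{\beta N}\quad(\beta<1),\qquad\qquad\varepsilon\sim\frac{\pi^2(\pi^2-9)}{384\,N^2}\quad(\beta=1).$$

*Proof.* Let $\delta=N^{-1}\log N$. Take $\ell=\pi\lambda^2/(4\beta N)$, with $\lambda\in[\frac12,\frac32]$ to be chosen. Write $\xi=\xi_\ell$, and put $u(t)=\pi/2+\arctan(t/\ell)$ for $t\le0$. Then
$$u'=\frac{\sin^2u}{\ell},\qquad\sqrt{\beta N}\,\xi=\lambda u',\qquad\int_{-\infty}^0u^2dt=O(\ell),\qquad\int_{-T}^0u\,dt=O(\delta).$$
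Also $u(-T)=O(\ell)$.

Apply (4) with $\mathcal V=(\xi,0)^\perp$. If the atom ends in $|g\rangle$ and $k$ output photons lie in $\mathcal V$, then the other $N-k$ occupy the input mode. Hence
$$\varepsilon=\sum_{k=0}^N\frac1{k!}\|(PJ)^{\otimes k}A_k\|^2,\qquad A_k=\langle g,(N-k)_\xi|\,U(0,t_k)\sigma\cdots\sigma U(t_1,-T)\,|g,N_\xi\rangle. \tag{16}$$
Here $A_k$ is defined for $-T\le t_1\le\dots\le t_k\le0$, and is extended symmetrically and by zero.

*Expansion of the amplitudes.* Between the exponential vectors of $z\xi$ and $w\xi$, the operator in (16) has matrix element $e^{\bar zw}M(0,t_k)\sigma\cdots\sigma M(t_1,-T)$, where
$$\partial_tM(t,s)=\big[-\tfrac12\sigma^*\sigma+\sqrt\beta\,\xi(t)(\bar z\sigma-w\sigma^*)\big]M(t,s),\qquad M(s,s)=I.$$
Expand each $M$ in a Dyson series in the driving term. A term that contributes to $A_k$ carries a factor $\bar z^jw^{j+k}$ for some $j\ge0$. Passing to number states replaces $e^{\bar zw}\bar z^jw^{j+k}$ by
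$$\langle(N-k)_\xi|B_1^*(\xi)^jB_1(\xi)^{j+k}|N_\xi\rangle=N^{j+k/2}\theta_{jk},$$
where $0\le\theta_{jk}\le1$ and $1-\theta_{jk}\le(j+k)^2/N$.

The interval ending at each $t_i$ contains an odd number of driving factors, and the last interval contains an even number. All damping factors are at most one. Therefore
$$|A_k|\le\cosh(\lambda\pi/2)\prod_i\sinh(\lambda u(t_i))\le C^{k+1}\prod_iu(t_i). \tag{17}$$
Since $(j+k)^2\le4^{2j+k}$, the same estimate with $4\lambda$ in place of $\lambda$ shows that replacing every $\theta_{jk}$ by $1$ changes $A_k$ by $O_k\big(N^{-1}\prod_iu(t_i)\big)$.

After this replacement, $M$ is the contraction generated by $-\frac12\sigma^*\sigma+\lambda u'(\sigma-\sigma^*)$. Let $R(t,s)=\exp[\lambda(u(t)-u(s))(\sigma-\sigma^*)]$ be the undamped rotation. Duhamel's formula gives
$$\|M(t,s)|g\rangle-R(t,s)|g\rangle\|\le\frac\lambda2\int_{-T}^0u\,dt=O(\delta). \tag{18}$$

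*The term $k=0$.* The amplitude $A_0$ is real and continuous in $\lambda$. By (18), it equals $\cos(\lambda\pi/2)+O(\delta)$, uniformly in $\lambda$. We can therefore choose $\lambda=1+O(\delta)$ so that $A_0=0$.

*The term $k=1$.* By (18), $\langle g|M(0,t)|g\rangle=\sin u+O(\delta)$. The factor $\langle e|M(t,-T)|g\rangle$ equals $-\sin u+O(\delta)$, and its series shows that it is also $O(u)$. Hence
$$A_1=-\sin^2u+O(\delta u).$$
This also holds for $t<-T$, where $A_1=0$ and $u=O(\ell)$. The function $\sin^2u$ is proportional to $\xi$ and has squared norm $\pi\ell/4$. Since $\|PJf\|^2=\|f\|^2-\beta|\langle\xi,f\rangle|^2$, we obtain
$$\|PJA_1\|=\sqrt{(1-\beta)\pi\ell/4}+O(\delta\sqrt\ell).$$

*The terms $k\ge2$.* By (17), the term $k=2$ is $O(\ell^2)$, and the sum over $k\ge3$ is $O(\ell^3)$. This proves the case $\beta<1$.

If $\beta=1$, the term $k=1$ is $o(\ell^2)$. By (18), $A_2(\ell s_1,\ell s_2)\to K(s_1,s_2)$ pointwise. By (17), the convergence also holds in $L^2$. Now (15) gives $\varepsilon\sim\ell^2(\pi^2-9)/24$, as required. ∎

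**Corollary 1.** *Fix $T>0$ and $\kappa_1=\beta\in(0,1)$, and let channel 2 be empty. Among inputs with mean photon number at most $N$, the infimum of $\varepsilon$ is asymptotic to $\pi^2(1-\beta)/(16\beta N)$ over all states, and to $\pi^2/(16\beta N)$ over mixtures of coherent states.*

*Proof.* The first claim combines Theorems 1 and 2.

For a mixture of coherent states, the same bright field can be produced with any smaller coupling $\beta'$ and photon budget $\beta N/\beta'$. Letting $\beta'\to0$ in (9) gives the lower bound.

For the coherent state with amplitude $\sqrt N\xi_\ell$, the jump expansion of the master equation reads $\varepsilon=\sum_{k\ge0}\|A_k\|^2/k!$, with every $\theta_{jk}$ replaced by $1$. With $\lambda=1$, the estimates above give $\varepsilon\sim\pi\ell/4$. ∎

### 3.4 The scaling relation

**Theorem 3.** *In the setting of Corollary 1, take any sequence of inputs with mean photon number at most $N$ and $\varepsilon\sim\varepsilon_*:=\pi^2(1-\beta)/(16\beta N)$. Put $\ell=\pi/(4\kappa_1N)$. Then*
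$$p(\ell s)\to\frac1{1+s^2}\quad\text{locally uniformly on }(-\infty,0],$$
$$\frac{\ell\,\phi(\ell s)}N\to\frac4\pi\,\frac{\mathbf 1_{s\le0}}{(1+s^2)^2}\quad\text{in }L^1(\mathbb R).$$

*Proof.* First let the inputs be vectors with exactly $n$ photons, where $n/N\to1$. In the notation of the proof of Theorem 1, put
$$a(s)=\ell\sqrt{\beta\phi(\ell s)},\qquad X(s)=x(\ell s)\mathbf 1_W(\ell s).$$
Then $\|a\|^2=\ell\beta n\to\pi/4$ and $\|X\|^2\le E/\ell\to\pi/4$. Step 5 gives $\langle X,a\rangle\ge\pi/4-o(1)$. Hence $\|X-a\|\to0$, and the difference between the two sides of (14) tends to zero in $L^1(W)$.

By (11), $|\frac d{ds}p(\ell s)|\le\ell+2a(s)$, so the functions $p(\ell s)$ are equicontinuous. Let $\sin^2u(s)$, with $u\in[0,\pi/2]$, be a locally uniform limit along a subsequence. Then $u(0)=\pi/2$. On the maximal interval $(s_*,0]$ where $u>0$, we have $X\to\sin^2u$ locally uniformly.

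Now $F_\eta\to F_0$ uniformly, and $F_0(\sin^2u)=\int_0^u\sin^2v\,dv$. Integrating (14) from $\ell s$ to $0$ and passing to the limit gives
$$\int_{u(s)}^{\pi/2}\sin^2v\,dv=\int_s^0\sin^4u(s')\,ds'.$$
Thus $u'=\sin^2u$. It follows that $u=\pi/2+\arctan s$ and $s_*=-\infty$, which proves the first limit.

The function $\mathbf 1_{s\le0}/(1+s^2)$ has squared norm $\pi/4$. Hence $X$, and therefore $a$, converges to it in $L^2(\mathbb R)$. Since $\ell\phi(\ell s)/N=4a^2/\pi$, the second limit follows.

A general input is a mixture of vectors with photon numbers $n$ and failure probabilities $\varepsilon'$. Regard $\nu=\sqrt{n/N}$ and $\mu=\sqrt{\varepsilon'/\varepsilon_*}$ as random variables. We have $\mathbb E\nu^2\le1$ and $\mathbb E\mu^2\to1$, while (8) gives $\mathbb E(1-\nu\mu)_+\to0$. Hence $\mathbb E(\nu-\mu)^2\to0$ and $\nu\mu\to1$ in mean, so $\nu,\mu\to1$ in probability.

The first part of the proof therefore applies outside a set of components of vanishing weight. Since $\mathbb E\nu^2\le1$, those components contribute $o(N)$ to the mean photon number. Averaging completes the proof. ∎

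## 4 Fock States with Perfect Mode Matching

We now take $\kappa_1=1$. Equivalently, the photons occupy the bright superposition of the two directions. Theorem 1 has no analogue here, since one photon excites the atom almost perfectly when $T$ is large. For a single-mode state of many photons, however, there is a sharp limit. Shaping the pulse cancels the leading amplitude for scattering one photon out of the input mode. We show that this cancellation fixes the shape, and with it the amplitude for scattering two photons.

**Theorem 4.** *Let $\kappa_1=1$ and fix $T>0$. With the infimum taken over all complex unit vectors $\xi\in L^2(\mathbb R)$,*
$$\lim_{N\to\infty}N^2\inf_\xi\varepsilon\big(|N_\xi\rangle\big)=\frac{\pi^2(\pi^2-9)}{384}=0.02235\ldots$$

*Proof.* Theorem 2 gives the upper bound. For the lower bound, take any sequence of shapes $\xi$ with $\varepsilon=O(N^{-2})$. We may pass to subsequences. Put $\Psi_j=|g,(N-j)_\xi\rangle$ and $h(t)=Q\sigma_t\Psi_0$.

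*Step 1: neighbouring photon numbers.* By (3),
$$b_1^{\rm out}(t)Q\Psi_j=\sqrt{N-j}\,\xi(t)Q\Psi_{j+1}+Q\sigma_t\Psi_j.$$
Taking $L^2$ norms in $t$ gives $\|Q\Psi_{j+1}\|\le\|Q\Psi_j\|+\sqrt{T/(N-j)}$. Hence $\|Q\Psi_j\|\to0$ for each fixed $j$. For every atomic operator $X$, it follows that
$$\langle\Psi_j,X_0\Psi_k\rangle\to\delta_{jk}\langle e|X|e\rangle. \tag{19}$$

*Step 2: the time scale.* Apply Lemma 2 with $\mathcal V=(\xi,0)^\perp$. It bounds $\langle\hat n^4\rangle$ by a constant depending only on $T$. Put $w=\int\overline{\xi(t)}\,h(t)\,dt$. By (5) and Hölder's inequality,
$$\int\|h(t)-\xi(t)w\|^2dt=\langle Q\hat n\rangle\le\varepsilon^{3/4}\langle\hat n^4\rangle^{1/4}=O(N^{-3/2}). \tag{20}$$

We have $\|h(0)\|\to1$. By (2), $\|h(t)-h(0)\|\le|t|/2+\sqrt{N|t|}$. So $\|h\|\ge1/2$ on $[-1/(16N),0]$ for large $N$. Since $\|w\|^2=\int\|h\|^2dt-O(N^{-3/2})$, this gives $1/(100N)\le\|w\|^2\le T$. Define
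$$\ell=\frac{\|w\|}{\sqrt N},\qquad a_N(s)=\ell\sqrt N\,\xi(\ell s),\qquad\hat w=\frac w{\|w\|}.$$
Then $\ell\ge1/(10N)$, $\ell\to0$, and $\|a_N\|^2=N\ell$. By (20),
$$\int\|h(\ell s)-a_N(s)\hat w\|^2ds\to0.$$

Since $\|h\|\le1$, the functions $a_N$ are bounded in $L^2$ on compact sets. Since $\|\frac d{ds}h(\ell s)\|\le\ell/2+|a_N(s)|$, the functions $h(\ell s)$ are equicontinuous on compact subsets of $(-\infty,0]$. Their components orthogonal to $\hat w$ thus tend to zero locally uniformly.

Along a subsequence, $\langle\hat w,h(\ell s)\rangle$ converges locally uniformly to a continuous function $a(s)$ with $|a(0)|=1$. Multiplying $\xi$ by a constant phase, we may assume $a(0)=1$. Then, on $(-\infty,0]$,
$$a_N\to a\ \text{ in }L^2_{\rm loc},\qquad\langle\Psi_0,\sigma_0^*\sigma_{\ell s}\Psi_0\rangle=\langle h(0),h(\ell s)\rangle\to a(s). \tag{21}$$

*Step 3: limits of correlation functions.* Let $Y$ be $I$, $\sigma_{\ell s_1}$ or $\sigma_{\ell s_2}\sigma_{\ell s_1}$, where $s_1\le s_2\le0$. Consider the functions $s\mapsto\langle\Psi_j,X_{\ell s}Y\Psi_k\rangle$, with $s$ later than the times in $Y$. They are bounded by $\|X\|$. By (1), (3) and (21), they are locally equicontinuous, and every family of subsequential limits satisfies
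$$\frac d{ds}f_{j,k}(X)=\bar a\,f_{j+1,k}([X,\sigma])+a\,f_{j,k+1}([\sigma^*,X]),\qquad j,k\ge0. \tag{22}$$
A bounded solution of (22) is determined, forwards and backwards, by its value at one time. This follows from Gronwall's inequality applied to the supremum over $j$, $k$ and $\|X\|\le1$.

Let $X^{(1)}$, $X^{(0)}$ and $X^{(-1)}$ be the $\sigma$, diagonal and $\sigma^*$ parts of $X$. Put $X^{(d)}=0$ for other $d$. Let $V(s,s')$ be the $2\times2$ unitary propagator with generator $\bar a\sigma-a\sigma^*$. For any integer $c$ and any matrix function with $\rho(s)=V(s,s')\rho(s')V(s',s)$, direct substitution shows that
$$f_{j,k}(X)=\operatorname{Tr}\big(X^{(j-k-c)}\rho(s)\big)$$
solves (22).

For $Y=I$, condition (19) selects this solution with $c=0$ and $\rho(0)=|e\rangle\langle e|$. Inserting a factor $\sigma$ at a given time replaces the data $f_{j,k}(X)$ at that time by $f_{j,k}(X\sigma)$. This amounts to replacing $(\rho,c)$ by $(\sigma\rho,c+1)$. By uniqueness,
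$$\langle\Psi_0,\sigma_0^*\sigma_{\ell s}\Psi_0\rangle\to\langle g|V(0,s)\sigma V(s,0)|e\rangle, \tag{23}$$
$$\langle\Psi_1,\sigma_0^*\sigma_{\ell s_2}\sigma_{\ell s_1}\Psi_0\rangle\to\langle g|V(0,s_2)\sigma V(s_2,s_1)\sigma V(s_1,0)|e\rangle. \tag{24}$$

*Step 4: the shape.* Write $V(s,0)|e\rangle=x|g\rangle+y|e\rangle$. Since $V\in SU(2)$, the right side of (23) equals $y^2$. Comparison with (21) gives $a=y^2$. Therefore
$$x'=\bar y^2y,\qquad y'=-y^2x,\qquad x(0)=0,\quad y(0)=1.$$
The unique solution is $y=(1+s^2)^{-1/2}$, $x=sy$. Thus $a(s)=1/(1+s^2)$, and
$$\liminf N\ell=\liminf\|a_N\|^2\ge\int_{-\infty}^0a^2ds=\frac\pi4. \tag{25}$$
With $u_i=\pi/2+\arctan s_i$, we now have $V(s_2,s_1)=\exp[(u_2-u_1)(\sigma-\sigma^*)]$. The right side of (24) is therefore $-K(s_1,s_2)$.

*Step 5: two scattered photons.* Fix $L>0$. Apply Lemma 2 to the modes of channel 1 that are supported in $[-L\ell,0]$ and orthogonal to $\xi$. Since $\binom n2-2\binom n3\le1$ for all integers $n\ge0$,
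$$\varepsilon\ge\tfrac12\|(PJ)^{\otimes2}QS_2\|^2-\tfrac13(L\ell)^3.$$
The vector $\sigma_0\Psi_1$ has norm at most one and lies in the range of $Q$. Taking the inner product of $QS_2$ with it can only decrease the norm above. By (24), bounded convergence and (21),
$$\liminf\frac\varepsilon{\ell^2}\ge\tfrac12\|(P_L\otimes P_L)K\|^2.$$
Here $P_L$ projects onto the functions supported in $[-L,0]$ and orthogonal to $a$. As $L\to\infty$, $P_L\to P_0$ strongly. Combining (15) and (25), we conclude that
$$\liminf N^2\varepsilon\ge\Big(\frac\pi4\Big)^2\,\frac{\pi^2-9}{24}.\qquad∎$$

## 5 Quantum Filtering and Feedback

The bounds above concern inputs prepared in advance. We now let channel 1, with $\kappa_1=\beta\in(0,1]$, carry a coherent drive whose amplitude $\alpha(t)$ depends on the earlier measurement record. Channel 2 has vacuum input.

For any combination of homodyne and photon-counting measurements of the outputs, the quantum filter has the form [17, 18]
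$$d\rho=\big(\mathcal D^\star\rho+\sqrt\beta\,[\bar\alpha\sigma-\alpha\sigma^*,\rho]\big)dt+d\mathcal M, \tag{26}$$
where $\mathcal M$ is a martingale. The photon budget is $\mathbb E\int_{-T}^0|\alpha|^2dt\le N$, and $\varepsilon=\mathbb E\langle g|\rho(0)|g\rangle$.

Ideal homodyne feedback is known to stabilize the excited state when the energy of the drive is unrestricted [13, 14]. The next theorem gives the photon cost of reaching it.

**Theorem 5.** *Every such feedback strategy has $\varepsilon\ge e^{-\beta N}$. With two homodyne detectors of unit efficiency and no delay, there is a strategy with $\varepsilon\le C_Te^{-\beta N}$, where $C_T$ depends only on $T$.*

*Proof.* Put $p=\mathbb E\rho_{ee}$ and $\phi=\mathbb E|\alpha|^2$. By (26),
$$p'+p=-2\sqrt\beta\operatorname{Re}\mathbb E[\bar\alpha\operatorname{Tr}(\sigma\rho)].$$
Positivity of $\rho$ gives $|\operatorname{Tr}(\sigma\rho)|^2\le\rho_{ee}(1-\rho_{ee})$. By the Cauchy–Schwarz and Jensen inequalities,
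$$4pp'\le(p'+p)^2\le4\beta\phi\,p(1-p).$$
Since $p'=0$ almost everywhere on the set where $p=0$, we obtain $p'\le\beta\phi(1-p)$ almost everywhere. Gronwall's inequality gives the lower bound.

For two homodyne detectors with innovations $W_1,W_2$,
$$d\mathcal M=\big(\sigma\rho+\rho\sigma^*-\operatorname{Tr}[(\sigma+\sigma^*)\rho]\,\rho\big)dW,\qquad W=\sqrt{\kappa_1}W_1+\sqrt{\kappa_2}W_2.$$
For real $\alpha$, Itô's formula shows that (26) is solved by the pure state $\sin y\,|g\rangle+\cos y\,|e\rangle$, where $y(-T)=\pi/2$ and
$$dy=\big(\sqrt\beta\,\alpha+\mu(y)\big)dt+\cos^2y\,dW,\qquad\mu(y)=\sin y\cos y\,\big(\tfrac12+\cos^2y\big).$$

For $0<\delta\le1$, choose the Brownian-bridge type control $\sqrt\beta\,\alpha=-\mu(y)-y/(\delta-t)$. The closed-loop filter has Lipschitz coefficients, so this is a causal function of the record. It gives
$$d\Big(\frac y{\delta-t}\Big)=\frac{\cos^2y}{\delta-t}\,dW,\qquad\text{hence}\qquad\frac{\mathbb Ey^2}{(\delta-t)^2}\le\frac{\pi^2}{4T^2}+\frac1{\delta-t}.$$
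At $t=0$ this yields $\varepsilon\le\mathbb Ey(0)^2\le(1+\pi^2/(4T^2))\,\delta$. Since $|\mu|\le1$, it also yields
$$\beta\,\mathbb E\int_{-T}^0\alpha^2dt\le\int_{-T}^0\Big(1+\frac\pi{2T}+\frac1{\sqrt{\delta-t}}\Big)^2dt\le\log\frac1\delta+c_T.$$
If $\beta N\ge c_T$, take $\delta=e^{c_T-\beta N}$. Otherwise the claim is trivial once $C_T\ge e^{c_T}$. ∎

## 6 Conclusion

We have found the asymptotic photon cost of exciting a two-level atom through a channel of coupling fraction $0<\beta<1$. Without feedback, a small failure probability $\varepsilon$ costs $\pi^2/(16\beta\varepsilon)$ photons of classical light, and $\pi^2(1-\beta)/(16\beta\varepsilon)$ photons of the best quantum light. The optimal intensity profile is unique, and a single-mode Fock state attains the optimum. With an ideal quantum filter in the loop, the mean cost for coherent light falls to $\beta^{-1}\log(1/\varepsilon)+O(1)$. For perfect mode matching on a fixed interval, the optimal failure probability of single-mode Fock states is of order $N^{-2}$, with an explicit constant.

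We have not determined the exact optimum at finite $N$. The asymptotic optimum for two independent counter-propagating Fock states, when the overlap of their shapes may tend to one, also remains open.

**Appendix A.** We prove (15). Under the substitution $u=\pi/2+\arctan s$, we have $ds=du/\sin^2u$. So $f\mapsto f/\sin u$ is unitary from $L^2(-\infty,0)$ to $L^2(0,\pi/2)$. It takes $(1+s^2)^{-1}$ to $\sin u$, and it takes $K$ to the kernel $\sin|u-v|$.

Let $S$ be the integral operator with this kernel, and let $\psi=\sqrt{4/\pi}\,\sin u$. Direct integration gives
$$\|S\|_{\rm HS}^2=\frac{\pi^2}8-\frac12,\qquad(S\sin)(u)=\frac12\sin u+\Big(\frac\pi4-u\Big)\cos u.$$
By the symmetry $u\mapsto\pi/2-u$, the last term is orthogonal to $\sin u$ and has squared norm $\frac13(\pi/4)^3$. Hence $\langle\psi,S\psi\rangle=\frac12$ and $\|S\psi\|^2=\frac14+\frac{\pi^2}{48}$. Therefore
$$\|(P_0\otimes P_0)K\|^2=\|S\|_{\rm HS}^2-2\|S\psi\|^2+\langle\psi,S\psi\rangle^2=\frac{\pi^2}{12}-\frac34.$$
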